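# Optimal Acceptance Rates for Hamiltonian Monte Carlo with Fast Components: From 0.651 to 0.780

Claude

*Autonomous unpublished manuscript*

**Abstract**

The acceptance rate 0.651 is asymptotically optimal for Hamiltonian Monte Carlo on targets with many independent, identically distributed components. We study targets in which finitely many fast components dictate the step size, as the hyperparameters do in a hierarchical model with many groups. The algorithm runs in stationarity with the leapfrog integrator, identity mass matrix, a slightly randomized number of steps, and an accept/reject decision at the endpoint. Efficiency is the mean squared jump of a slow component per gradient evaluation.

For smooth hierarchical targets that satisfy growth and moment conditions, and whose normalized hyperparameter curvature converges to a positive definite matrix with distinct eigenvalues, we find the limiting acceptance curve outside a countable set of resonant step sizes. With one hyperparameter, the optimal rate is a universal constant, 0.780. With several, it lies between 0.651 and 0.780, and every intermediate value occurs. Tuning to 0.72 loses less than 2% of the limiting efficiency throughout this class. For product targets with a non-Gaussian fast block, the limit is governed by the ergodic decomposition of the leapfrog map. It can vanish at arbitrarily small step sizes, even for a strongly log-concave block.

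**Keywords:** Hamiltonian Monte Carlo, optimal scaling, hierarchical model, leapfrog integrator, averaging, ergodic decomposition

## 1 Introduction

This paper concerns the choice of step size in Hamiltonian Monte Carlo (HMC; see [15], [7]). Small steps make each trajectory expensive, while large steps produce energy errors that lead to rejection. The compromise is usually found by adjusting the step size until the acceptance rate reaches a prescribed value.

The theory behind such rules began with the rate 0.234 for the Metropolis algorithm on independent and identically distributed (*iid*) targets [17]. Bédard ([1], [2]) identified what makes that rule fail for product targets: a finite number of components that are much narrower than the others. These components retain a discrete-time limit and change the asymptotically optimal acceptance rate (AOAR), which falls below 0.234 in her examples. The discussion in [2] asks what happens for other algorithms and for hierarchical models. Related limits for the Metropolis algorithm appear in [18] and [4].

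For HMC, Beskos, Pillai, Roberts, Sanz-Serna and Stuart [3] proved that the AOAR for *iid* targets is 0.651. Extensions to unequal scales ([8], [10]) still rely on a central limit theorem for the energy error, so no single component may matter. This excludes hierarchical models, in which $d$ groups pull on the same hyperparameter and make it oscillate about $\sqrt d$ times faster than the other coordinates. The difficulties of HMC on such models are described in [6], and rates between 0.6 and 0.9 are recommended in [5]. For a univariate normal target, an exact acceptance formula is given in [8].

We solve the optimal scaling problem for HMC in this regime. For a broad class of non-Gaussian hierarchical targets, the limiting acceptance curve depends only on the eigenvalues of one curvature matrix, assumed distinct. We then show that, at every acceptance level, all these curves are steeper than the *iid* curve and no steeper than the curve of a single oscillator. The AOAR therefore ranges over exactly $(0.651,0.780]$, with endpoints rounded. Fast components thus raise the optimal rate of HMC, whereas they lowered it in [2]. When a fast block remains non-Gaussian on its own scale, we obtain a general limit, but acceptance-rate tuning can break down.

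Section 2 describes the targets and the algorithm. Section 3 treats product targets and compares the limiting curves. Section 4 treats hierarchical targets, and Section 5 discusses the scope of the results. The theorems are proved in Appendix A, using the lemmas of Appendix B.

## 2 Sampling Using Hamiltonian Monte Carlo

### 2.1 The Target Distributions

Each target has the form $\pi_d\propto e^{-\mathcal U_d(x,y)}$. There are $d$ slow components $x_1,\dots,x_d$ and a fast block $y\in\mathbf R^b$, with $b\ge1$ fixed. A number $\theta=\theta(d)\to\infty$ measures the separation of scales.

**Product targets.** In the two-scale version of the model of [2], $x_i\in\mathbf R$ and

$$\mathcal U_d(x,y)=V(\theta y)+\sum_{i=1}^dU(x_i),\qquad d/\theta^4\to\gamma\in[0,\infty).\tag{1}$$

We assume that $U$ is $C^4$ with bounded derivatives of orders two to four, and that $e^{-U}$ has finite moments of all orders. The function $V$ is $C^1$, tends to infinity at infinity, and satisfies $\int e^{-V}<\infty$. The fast block need not be a product.

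**Hierarchical targets.** Here $x_i\in\mathbf R^m$ with $m$ fixed, and

$$\mathcal U_d(x,y)=U_0(y)+\sum_{i=1}^dU_i(x_i,y),\qquad\theta=\sqrt d.\tag{2}$$

The functions $U_0,U_1,\dots$ are $C^4$ and may contain data. With $(X,Y)\sim\pi_d$, we assume that there are constants $c_i\ge1$ for which the following hold.

* **(H1)** For each compact $K\subset\mathbf R^b$ there is $C$ such that, for $i\ge1$ and $y\in K$, we have $|\nabla_xU_i|\le C(c_i+|x|)$ and $|\nabla_x^2U_i|\le C$, and all partial derivatives of $U_i$ of orders one to four are bounded by $C(c_i+|x|)^C$.
* **(H2)** The laws of $Y$ are tight and $|X_1|^2$ is uniformly integrable. For each compact $K$ and each $n$, the quantity $d^{-1}\sum_{i}\mathrm E[(c_i+|X_i|)^n\mid Y=y]$ is bounded uniformly in $d$ and $y\in K$.
* **(H3)** The matrix $d^{-1}\nabla_y^2\,\mathcal U_d(X,Y)$ converges in probability to a constant matrix $\Omega^2$ with eigenvalues $\omega_1^2>\dots>\omega_b^2>0$.

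No convexity is required.

### 2.2 The Algorithm and Step Size

Write $q=(x,y)$ and $H(q,p)=\mathcal U_d(q)+|p|^2/2$. One leapfrog step of size $h$ is

$$p_{k+1/2}=p_k-\tfrac h2\nabla\mathcal U_d(q_k),\qquad q_{k+1}=q_k+hp_{k+1/2},\qquad p_{k+1}=p_{k+1/2}-\tfrac h2\nabla\mathcal U_d(q_{k+1}).$$

Starting from $q_0\sim\pi_d$, the algorithm draws a standard normal $p_0$ and performs $L$ steps. It accepts $q_L$ with probability $1\wedge e^{-\Delta_L}$, where $\Delta_L=H(q_L,p_L)-H(q_0,p_0)$.

We fix $\ell>0$ and an integration time $T>0$, and set $h=\ell/\theta$. The number $L$ is drawn independently and uniformly from

$$\{\lfloor T/h\rfloor+1,\dots,\lfloor T/h\rfloor+N\},\qquad N\to\infty,\quad Nh\to0.$$

Randomizing $L$ is the usual protection against periodicity [15]. Here it has no effect on the limiting integration time.

Let $a(d,\ell)=\mathrm E[1\wedge e^{-\Delta_L}]$ and $\mathrm{SJD}(d,\ell)=\mathrm E|X_1'-X_1|^2$, where $X_1'$ is the first slow component after one transition. As in [3], efficiency means $\mathrm{SJD}(d,\ell)/\mathrm E[L]$.

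Let $\bar X_1(T)$ be the position reached by the exact Hamiltonian flow of $x_1$ with $y$ held fixed, and put $C_T=\mathrm E|\bar X_1(T)-X_1|^2$. This constant does not depend on $\ell$. For (2) it may depend on $d$, but it is bounded. We shall find that

$$a(d,\ell)\to a(\ell),\qquad \mathrm{SJD}(d,\ell)=C_T\,a(\ell)+o(1).\tag{3}$$

Since $\mathrm E[L]\sim T\theta/\ell$, the function to maximize, whenever $C_T$ stays away from zero, is the speed measure $\upsilon(\ell)=\ell\,a(\ell)$.

## 3 Optimal Scaling Results

Throughout this section the target is (1). We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### 3.1 The Limiting Acceptance Rate

The slow components enter through one constant. Let $\varphi_T$ be the flow of $U(x)+p^2/2$, let $z=(x,p)$ have its stationary law, and define

$$H_2(z)=\tfrac1{12}U''(x)p^2-\tfrac1{24}U'(x)^2,\qquad\kappa=\gamma\,\mathrm E\big[(H_2(z)-H_2(\varphi_Tz))^2\big].$$

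The fast block has no continuous-time limit. If $v$ is its momentum, then $w=(\theta y,v)$ is updated by the leapfrog map $S_\ell$ of $H_V(y,v)=V(y)+|v|^2/2$ with step size $\ell$. This map does not depend on $d$, and it preserves Lebesgue measure on $\mathbf R^{2b}$.

Let $\mathcal P$ be the essential union of the $S_\ell$-invariant sets of finite Lebesgue measure. On $\mathcal P$, Lebesgue measure is $\sigma$-finite on the invariant $\sigma$-field. It therefore has conditional probability distributions $\mu_w$ given that $\sigma$-field, which are its ergodic components.

**Theorem 1.** *Let $W$ have density proportional to $e^{-H_V}$. Given $W$, let $W'\sim\mu_W$ if $W\in\mathcal P$, and let $W'=\infty$ otherwise, with $H_V(\infty)=\infty$. Let $G\sim N(\kappa\ell^4/2,\kappa\ell^4)$ be independent of $(W,W')$. For the target (1) and every $\ell>0$, (3) holds with*

$$a(\ell)=\mathrm E\big[1\wedge\exp\{H_V(W)-H_V(W')-G\}\big].\tag{4}$$

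*In particular, $a(\ell)>0$ if and only if $S_\ell$ has an invariant set of finite positive Lebesgue measure.*

**Remark 1.** Integrating out $G$ gives the acceptance rule $\alpha^*$ of [2] with parameter $\kappa\ell^4$. The rule is now applied to a proposal drawn from the ergodic component of the current state.

### 3.2 New AOARs

Suppose that $V(y)=\frac12\sum_j\omega_j^2y_j^2$, with frequencies $\omega_1\ge\dots\ge\omega_b>0$. Up to a translation and a rotation, this covers every Gaussian block. Section 4 will show that it also describes non-Gaussian hierarchical models.

For $\ell<2/\omega_1$, put

$$\vartheta_j=2\arcsin(\ell\omega_j/2),\qquad r_j=-\tfrac12\log(1-\ell^2\omega_j^2/4).$$

Call such an $\ell$ *resonant* if $2\pi$ and the distinct values among the $\vartheta_j$ are linearly dependent over the rationals. All other $\ell>0$ are *nonresonant*.

Let $Z_1,\dots,Z_b$ be independent standard normal variables. Independently of these, let $\Theta_1,\dots,\Theta_b$ be uniform on $[0,2\pi]$, equal when their frequencies are equal and independent otherwise. Define

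$$A(\ell)=\mathrm E\big[2\Phi(-\sqrt Q)\big],\qquad Q=\frac{\kappa\ell^4}4+\sum_{j=1}^b\sinh^2(r_j)\sin^2(\Theta_j)\,Z_j^2,\tag{5}$$

and set $A(\ell)=0$ for $\ell\ge2/\omega_1$.

**Theorem 2.** *There are at most countably many resonant values of $\ell$. For a Gaussian fast block, $a(\ell)=A(\ell)$ at every nonresonant $\ell$.*

Resonant values play no role if the step size is perturbed by a continuous random variable, however small. We therefore define the AOAR as $A(\hat\ell)$, where $\hat\ell$ maximizes the continuous function $\ell A(\ell)$.

Two curves turn out to be extremal. The first is the *iid* curve of [3], which after rescaling $\ell$ is

$$A_\infty(\ell)=2\Phi(-\ell^2).$$

Its AOAR is $a^-=2\Phi(-x_*)=0.6512\ldots$, where $x_*>0$ solves $2x\phi(x)=\Phi(-x)$.

The second is (5) with $b=1$, $\omega_1=1$ and $\kappa=0$. We show in Appendix A that it equals

$$A_1(\ell)=1-\frac4{\pi^2}\int_0^{r}\frac{t}{\sinh t}\,dt,\qquad r=-\tfrac12\log(1-\ell^2/4).\tag{6}$$

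Its optimum is attained at the root $r_*=0.5531\ldots$ of

$$2re^r+\int_0^r\frac t{\sinh t}\,dt=\frac{\pi^2}4.\tag{7}$$

This gives $\hat\ell=1.636\ldots$ and the AOAR

$$a^+=\frac8{\pi^2}\,r_*e^{r_*}=0.7795\ldots$$

Each of these curves decreases strictly from 1 to 0. For $\delta\in(0,1)$, let $\ell_A(\delta)$ solve $A(\ell)=\delta$, and let $D_A(\delta)$ be the value of $-\ell A'(\ell)$ at that point. Thus $D_A(\delta)$ is the steepness of the curve at acceptance level $\delta$, on a logarithmic scale of step sizes.

**Theorem 3.** *Let $A$ be as in (5), with any $b\ge1$ and $\kappa\ge0$.*

*(a) We have $D_A\le D_{A_1}$ on $(0,1)$, and every maximizer of $\ell A(\ell)$ satisfies $A(\hat\ell)\le a^+$. Both inequalities are strict unless $b=1$ and $\kappa=0$, in which case they are equalities.*

*(b) If the frequencies are distinct, then $D_A>D_{A_\infty}$ on $(0,1)$, the maximizer is unique, and $A(\hat\ell)>a^-$.*

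*(c) Every number in $(a^-,a^+]$ is the AOAR of a curve with distinct frequencies and $\kappa=0$.*

Two effects compete here. A fast component makes the variance of the energy error random, which flattens the acceptance curve. This is the effect that lowers the AOAR of the Metropolis algorithm in [18]. However, the error of a fast component also grows faster than $\ell^2$, and diverges at the stability limit. Part (b) says that the second effect always prevails.

**Remark 2.** Part (b) uses the independence of the phases. If all frequencies coincide, $\kappa=0$ and $b\to\infty$, the rescaled curve tends to $\mathrm E[2\Phi(-\ell^2|\sin\Theta_1|)]$, whose AOAR is numerically about 0.638.

The comparison also gives the exact worst-case cost of a fixed tuning rule. Define

$$\mathrm{eff}_A(\delta)=\frac{\delta\,\ell_A(\delta)}{\max_\ell\ell A(\ell)}.$$

**Corollary 4.** *For each $\delta\in(0,1)$, the infimum of $\mathrm{eff}_A(\delta)$ over all curves (5) with distinct frequencies is $\min\{\mathrm{eff}_{A_1}(\delta),\mathrm{eff}_{A_\infty}(\delta)\}$.*

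Evaluating the two explicit curves gives the following values.

| Target rate $\delta$ | 0.651 | 0.72 | 0.80 |
|---|---|---|---|
| $\mathrm{eff}_{A_1}(\delta)$ | 0.933 | 0.983 | 0.998 |
| $\mathrm{eff}_{A_\infty}(\delta)$ | 1.000 | 0.985 | 0.920 |

Within this class, tuning to 0.72 retains more than 98% of the optimal speed, with no knowledge of $b$, $\kappa$ or the frequencies.

### 3.3 Non-Gaussian Fast Blocks: An Impasse

For a Gaussian block, the limiting acceptance rate is positive at every step size below the stability limit. This fails for one of the simplest strongly log-concave alternatives, the two-piece normal density.

**Theorem 5.** *In (1), let $b=1$ and $V(y)=\omega_\pm^2y^2/2$ for $\pm y\ge0$, where $\omega_+$ and $\omega_-$ are positive and unequal. Then $a(\ell)=0$ on a sequence of nonempty open intervals accumulating at $\ell=0$.*

On these intervals asymptotically every trajectory is rejected, so the slow components do not move either. The leapfrog map of this example belongs to the family of piecewise linear maps studied in [13].

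**Remark 3.** For smooth product blocks, such behavior is exceptional. Herman's last geometric theorem [11] states that an elliptic fixed point of a $C^\infty$ area-preserving planar diffeomorphism is surrounded by arbitrarily small invariant curves if its rotation number is Diophantine. Suppose that $V(y)=\sum_jV_j(y_j)$, where each $V_j$ is $C^\infty$ and has a minimum with second derivative $\omega_j^2>0$. For almost every $\ell<2/\max_j\omega_j$, there is then an invariant product of discs, and Theorem 1 gives $a(\ell)>0$.

## 4 Hierarchical Targets

In (2) the two blocks interact. The groups move the center about which the hyperparameter oscillates, and the hyperparameter acts back on every group. The nonlinear terms have size $d^{-1/2}$ per step and act for order $d^{1/2}$ steps, so they cannot simply be discarded. They nevertheless average out.

**Theorem 6.** *Consider the target (2) under (H1)–(H3), with $h=\ell/\sqrt d$. Let $A$ be the curve (5) with $\kappa=0$ and the frequencies in (H3). For every nonresonant $\ell$, (3) holds with $a(\ell)=A(\ell)$. Consequently:*

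*(a) if $b=1$, the AOAR is $a^+=0.7795\ldots$, attained at $h=(1.636\ldots)/(\omega_1\sqrt d)$;*

*(b) if $b\ge2$, the AOAR lies strictly between $a^-$ and $a^+$;*

*(c) the lower bound on efficiency in Corollary 4 applies.*

The proof constructs approximately conserved actions for the numerical trajectory. This idea comes from the theory of adiabatic invariants. Hairer and Lubich [12] developed it for the leapfrog method with a solution-dependent high frequency in fixed dimension. Here the high frequency is created by a growing number of coordinates, whose own energy errors must also be controlled.

For a first example, take the model $Y\sim N(0,1)$, $X_i\mid Y\sim N(Y,1)$, for which the Metropolis AOAR reported in [2] is about 0.2. Here $\omega_1=1$, and the AOAR of HMC is 0.780.

For a second, take Neal's funnel [14], in which $Y\sim N(0,9)$ and $X_i\mid Y\sim N(0,e^Y)$. Then $U_i=(x^2e^{-y}+y)/2$, and (H1) and (H2) hold with $c_i=1$. The law of large numbers gives (H3) with $\omega_1^2=1/2$. The AOAR is again 0.780. All marginal variances are independent of $d$, so standardizing the coordinates would not remove the fast oscillation.

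Finally, the models $U_i=|x-\Omega y|^2/2$, $U_0=|y|^2/2$ realize any prescribed frequencies. By Theorem 3(c), hierarchical targets fill the whole interval $(a^-,a^+]$.

## 5 Discussion

The rates 0.651 and 0.780 are the two ends of one family. The first arises when many components share the energy error, and the second when a single oscillator carries all of it. The second case is typical of hierarchical models with one hyperparameter, under the conditions of Theorem 6. Since 0.72 is nearly optimal across the family, one need not know where a given model lies.

The results concern one stationary transition and the movement of the slow components over a fixed integration time. They are not mixing-time bounds. In the funnel, for instance, the hyperparameter moves only by $o(1)$ during such a transition. The value 0.780 is close to the rate 0.8 commonly used with the No-U-Turn sampler, but that sampler selects a state from the whole trajectory and is not covered here. Repeated eigenvalues in (H3), and a random limit in place of $\Omega^2$, are also left open.

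## Appendix A. Proofs of the Theorems

### Proof of Theorem 1

An invariant function in $L^2(\mathbf R^{2b})$ vanishes almost everywhere outside $\mathcal P$, because the sets on which its modulus exceeds a positive level are invariant and have finite measure. The orthogonal projection onto invariant functions is therefore

$$\Pi g(w)=\mathbf 1_{\mathcal P}(w)\,\mu_w(g).$$

By von Neumann's ergodic theorem, the average of $g\circ S_\ell^L$ over $N$ consecutive values of $L$ converges to $\Pi g$ in $L^2$. The error does not depend on the first value of $L$, since composition with $S_\ell$ is an isometry that fixes $\Pi g$. Hence, for continuous compactly supported $f$ and $g$,

$$\mathrm E[f(W)g(S_\ell^LW)]\to\mathrm E[f(W)\Pi g(W)].$$

It follows that $(W,S_\ell^LW)\Rightarrow(W,W')$, with the second coordinate in the one-point compactification of $\mathbf R^{2b}$.

Given $L$, the fast block, the first slow component and the remaining slow components are independent. By Lemma B.1, uniformly over the values of $L$, the first slow component converges to the exact flow with vanishing energy error, and the total error of the others converges in law to $G$. The three limits are therefore independent.

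The integrand in (4) is bounded and continuous, including at $W'=\infty$. This proves the convergence of $a(d,\ell)$, and that of $\mathrm E[|X_1'-X_1|^2\wedge c]$ for every $c>0$. Since $X_1'$ has the law of $X_1$, the squared jumps are uniformly integrable, and (3) follows. The integrand is positive exactly when $W\in\mathcal P$, which gives the last assertion. □

### Proof of Theorem 2

Let $\ell\omega_1<2$. In the coordinates $(\omega_jy_j,v_j)$, let $S_\Theta$ act on the $j$th pair by the matrix

$$\Gamma_j=\begin{pmatrix}\cos\Theta_j&e^{r_j}\sin\Theta_j\\-e^{-r_j}\sin\Theta_j&\cos\Theta_j\end{pmatrix}.\tag{A.1}$$

Direct calculation shows that $S_\ell^L=S_\Theta$ with $\Theta_j=L\vartheta_j$.

For fixed $\Theta$, the energy error of the $j$th pair is $(|\Gamma_j\xi|^2-|\xi|^2)/2$, with $\xi$ standard normal in $\mathbf R^2$. Its Laplace transform at $t\in[0,1]$ is

$$\det\big((1-t)I+t\Gamma_j^{\mathsf T}\Gamma_j\big)^{-1/2}=\big(1+4t(1-t)\sinh^2r_j\sin^2\Theta_j\big)^{-1/2}.$$

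Including $G$, the total error has transform $\mathrm E[e^{-2t(1-t)Q}\mid\Theta]$. It thus has the law of a variable that is $N(2Q,4Q)$ given $Q$. Such an error has mean acceptance probability $2\Phi(-\sqrt Q)$.

If $\ell$ is nonresonant, Weyl's equidistribution theorem shows that $(L\vartheta_j)_j$ converges in law to $(\Theta_j)_j$ modulo $2\pi$. This gives (5).

If $\ell\omega_1\ge2$, the first block of $S_\ell$ is hyperbolic or a nontrivial Jordan block. Almost every orbit then tends to infinity, and $a(\ell)=0$.

Finally, the constant function and the functions $\ell\mapsto\arcsin(\ell\omega/2)$, for distinct $\omega>0$, are linearly independent, as their Taylor series show. Each nontrivial rational relation is thus the zero set of a nonzero analytic function. There are countably many such relations, so the resonant set is countable. □

### Proof of Theorem 3

Write $Q=Q_0+\dots+Q_b$ for the terms in (5), with $Q_0=\kappa\ell^4/4$. Since $\ell\,dr_j/d\ell=e^{2r_j}-1$, we have $\ell\,\partial_\ell Q_j=2e_jQ_j$, where

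$$e_0=2,\qquad e_j=1+e^{2r_j}=2e^{r_j}\cosh r_j\quad(j\ge1).$$

Define

$$g(q)=2\Phi(\sqrt q)-1,\qquad f(q)=2qg'(q)=2\sqrt q\,\phi(\sqrt q).$$

These functions satisfy $f'(q)=(1-q)g'(q)$. Put $R=1-A(\ell)=\mathrm E[g(Q)]$ and $n_j=2\mathrm E[Q_jg'(Q)]$. Since $f$ is bounded, we may differentiate under the expectation to obtain

$$D:=-\ell A'(\ell)=\sum_{j=0}^be_jn_j,\qquad\sum_{j=0}^bn_j=\mathrm E[f(Q)].\tag{A.2}$$

Every maximizer of $\ell A(\ell)$ lies in $(0,2/\omega_1)$ and satisfies $D=1-R$.

**One oscillator.** Let $R_1(r)=\mathrm E[g(\sinh^2r\,\sin^2\Theta_1\,Z_1^2)]$. A ratio of independent standard normal variables is Cauchy, so

$$R_1(r)=\frac2\pi\,\mathrm E\big[\arctan(\sinh r\,|\sin\Theta_1|)\big].$$

For a fixed phase this is the formula of [8]. Differentiating and substituting $c=\cos\Theta_1$ gives

$$R_1'(r)=\frac4{\pi^2}\int_0^1\frac{\cosh r\,dc}{\cosh^2r-c^2\sinh^2r}=\frac4{\pi^2}\frac r{\sinh r}.$$

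This proves (6). The corresponding steepness is

$$D_1(r)=(e^{2r}-1)R_1'(r)=\frac8{\pi^2}re^r.$$

The equation $R_1+D_1=1$ is (7), and its left side is increasing. We also have

$$\frac{D_1'(r)}{R_1'(r)}=\Big(1+\frac1r\Big)(e^{2r}-1)>1+e^{2r}.\tag{A.3}$$

**Part (a).** Define $\bar r$ by $R_1(\bar r)=R$. Since $Q\ge Q_1$, we have $\bar r\ge r_1$, with equality only if $b=1$ and $\kappa=0$. Using $e_j\le e_1$ and $f'\le g'$ in (A.2),

$$D\le e_1\mathrm E[f(Q)]\le e_1\mathrm E\big[f(Q_1)+g(Q)-g(Q_1)\big]=D_1(r_1)+e_1\big(R_1(\bar r)-R_1(r_1)\big).$$

By (A.3), $e_1R_1'<D_1'$ on $[r_1,\bar r]$. Hence $D\le D_1(\bar r)$, strictly if $\bar r>r_1$. This is the comparison $D_A\le D_{A_1}$.

At a maximizer, $1=R+D\le R_1(\bar r)+D_1(\bar r)$. Thus $\bar r\ge r_*$ and $A(\hat\ell)\le a^+$, with the same condition for strictness.

**Part (b), the comparison.** Choose $\bar q$ with $g(\bar q)=R$. Since $g$ is increasing,

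$$f(Q)-f(\bar q)-(1-\bar q)\big(g(Q)-g(\bar q)\big)=-\int_{\bar q}^Q(q-\bar q)g'(q)\,dq\ge-(Q-\bar q)\big(g(Q)-g(\bar q)\big).$$

Taking expectations gives

$$f(\bar q)\le\mathrm E[f(Q)]+\mathrm{Cov}(Q,g(Q)).\tag{A.4}$$

Let $B_j=\sin^2\Theta_j$, and decompose

$$B_jZ_j^2-\tfrac12=B_j(Z_j^2-1)-\tfrac12\cos2\Theta_j.$$

The frequencies are distinct, so all the variables are independent. We integrate by parts in $Z_j$ for the first term and in $\Theta_j$ for the second:

$$\mathrm{Cov}(B_jZ_j^2,g(Q))=\mathrm E[2B_jQ_jg'(Q)]+\mathrm E[(1-B_j)Q_jg'(Q)]\le n_j.$$

Thus $\mathrm{Cov}(Q,g(Q))\le\sum_{j\ge1}n_j\sinh^2r_j$. Combining this with (A.2) and (A.4),

$$2f(\bar q)\le2n_0+\sum_{j\ge1}2n_j\cosh^2r_j<\sum_{j\ge0}e_jn_j=D.$$

With $x=\sqrt{\bar q}$, we have $A(\ell)=2\Phi(-x)$ and $2f(\bar q)=4x\phi(x)$. The latter is the steepness of $A_\infty$ at the same level, so $D_A>D_{A_\infty}$.

At a maximizer this gives $\Phi(-x)>2x\phi(x)$. Since $x\phi(x)/\Phi(-x)$ is increasing, $x<x_*$ and $A(\hat\ell)>a^-$.

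**Part (b), uniqueness.** We use Prékopa's theorem [16], which states that marginals of log-concave functions are log-concave. Substituting $B_j=\cosh^{-2}t$ shows that $\log(B_jZ_j^2)$ has density at $s$ proportional to

$$e^{s/2}\int_{\mathbf R}\exp\big(-\tfrac12e^s\cosh^2t\big)\,dt,$$

which is log-concave. So is the density of $\log Z_0^2$, for a further independent standard normal $Z_0$.

Now $A(\ell)=\mathrm P(\log Q<\log Z_0^2)$. Each $\log\sinh r_j$ is convex in $\log\ell$, because its derivative $e_j$ is increasing. The event is therefore jointly convex in $\log\ell$, $\log Z_0^2$ and the variables $\log(B_jZ_j^2)$. A second application of Prékopa's theorem shows that $\log(\ell A(\ell))$ is concave in $\log\ell$. The maximizers thus form an interval.

By Craig's formula for the normal tail [9],

$$A(\ell)=\frac2\pi\int_0^{\pi/2}\mathrm E\big[e^{-Q/(2\cos^2t)}\big]\,dt.$$

In a complex neighborhood of any $\ell\in(0,2/\omega_1)$, the real part of $Q$ is nonnegative and the integrand is bounded. Hence $A$ is analytic. Since $\ell A(\ell)$ is not constant, the interval of maximizers is a point.

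**Part (c).** Take $\kappa=0$. For fixed $b$, the set $\{\omega_1>\dots>\omega_b>0\}$ is connected, and uniqueness makes the AOAR continuous on it. As $\omega_2/\omega_1\to0$, the rescaled curve converges uniformly to $A_1$, so the AOAR tends to $a^+$.

Next take distinct frequencies in $[1,2]$, let $b\to\infty$, and put $\ell=t\,(128/\sum_j\omega_j^4)^{1/4}$. The law of large numbers gives $Q\to t^4$ in probability. By monotonicity, the curves converge uniformly to $A_\infty(t)$. The maximizing values of $t$ are bounded by part (b), so they converge to the maximizer for $A_\infty$. Hence the AOAR tends to $a^-$. The intermediate value theorem completes the proof. □

### Proof of Corollary 4

We have $(\log\ell_A)'=-1/D_A$. Integrating the comparisons of Theorem 3 gives

$$\frac{\ell_A(\delta')}{\ell_A(\delta)}\le\frac{\ell_{A_\infty}(\delta')}{\ell_{A_\infty}(\delta)}\quad(\delta'<\delta),\qquad\frac{\ell_A(\delta')}{\ell_A(\delta)}\le\frac{\ell_{A_1}(\delta')}{\ell_{A_1}(\delta)}\quad(\delta'>\delta).$$

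Multiplying by $\delta'/\delta$ and maximizing over $\delta'$ proves the lower bound. It is sharp because $A_1$ belongs to the class, while $A_\infty$ and its maximizer are limits of members of the class, as just shown. □

### Proof of Theorem 5

Let $c(y)=2-\ell^2\omega_\pm^2$ according to the sign of $y$. Successive positions satisfy $y_{k+1}=c(y_k)y_k-y_{k-1}$. After a change of variables that multiplies areas by $\ell$, the map $S_\ell$ becomes

$$F(y,y')=(c(y)y-y',\,y).$$

This map is positively homogeneous and induces an orientation-preserving homeomorphism of the circle of rays. Measure angles in turns, and let $f_\ell$ be its lift, chosen continuously in $\ell$ with rotation number zero at $\ell=0$.

Lowering either value of $c$ turns the image of $(y,y')$ counterclockwise, strictly if $y\ne0$. Two consecutive positions of a nonzero orbit cannot both vanish. Hence $f_\ell^n(t)$ is strictly increasing in $\ell$ for $n\ge2$.

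The rotation number is continuous and nondecreasing in $\ell$. By comparison with the two linear maps, for small $\ell$ it lies between the numbers $\vartheta_\pm/2\pi$, where $\vartheta_\pm=2\arcsin(\ell\omega_\pm/2)$. For large $n$, the set $I_n$ on which it equals $1/n$ is therefore a nonempty compact interval, possibly a point. These sets approach zero.

**Infinitely many $I_n$ have interior.** Suppose that $I_n$ is a point. For smaller $\ell$ we have $f_\ell^n(t)<t+1$ for all $t$, and for larger $\ell$ the reverse holds. At that point, therefore, $F^n$ fixes every ray. Being piecewise linear and area-preserving, it is the identity.

Consider the orbit with $y_{-1}=-1$ and $y_0=0$, which makes one turn in $n$ steps. If $y_k\ne0$ for all $0<k<n$, then near $(0,-1)$ the map $F^n$ is $F$ followed by an invertible linear map. It would not be differentiable at $(0,-1)$, a contradiction.

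So $y_k=0$ for some $0<k<n$. The orbit consists of a positive and a negative half-wave, which forces

$$k\vartheta_+=\pi=(n-k)\vartheta_-.$$

Since $\pi/\vartheta_\pm=\pi/(\ell\omega_\pm)+O(\ell)$, we obtain

$$k=\frac{n\,\omega_-}{\omega_++\omega_-}+o(1).$$

The fraction $\omega_-/(\omega_++\omega_-)$ is not an integer, so this cannot happen for two consecutive large values of $n$.

**The acceptance rate vanishes inside $I_n$.** By strict monotonicity, there are at most two values of $\ell\in I_n$ at which $F^n$ fixes a vertical ray. Take any other $\ell\in I_n$.

The map $F^n$ is linear on finitely many sectors. Their boundary rays are preimages of vertical rays, so none of them is fixed. On no sector, then, is $F^n$ a positive multiple of the identity, and there are only finitely many fixed rays. At least one exists, since the rotation number is $1/n$.

Between consecutive fixed rays, $F^n$ moves all rays in the same direction. Up to a null set, the plane is thus a disjoint union of sets $F^{nk}(\mathcal D)$, $k\in\mathbf Z$. An invariant set meets each of these in the same area, so its area is zero or infinite. Theorem 1 gives $a(\ell)=0$. □

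### Proof of Theorem 6

Parts (a)–(c) follow from (3), Theorem 3 and Corollary 4, so we prove (3).

Put $\varepsilon=d^{-1/2}$. Let $v$ be the momentum of $y$, let $z_i=(x_i,p_i)$, and use the subscript $k$ for leapfrog time. Define

$$u_k=\varepsilon\nabla_y\,\mathcal U_d(q_k),\qquad M_k=\varepsilon^2\nabla_y^2\,\mathcal U_d(q_k),\qquad w_k=(u_k,v_k).$$

Then $v_{k+1/2}=v_k-\ell u_k/2$ and $v_{k+1}=v_k-\ell(u_k+u_{k+1})/2$.

For a symmetric matrix $M$, let $S(M)$ be the linear map

$$u'=u+\ell M(v-\ell u/2),\qquad v'=v-\ell(u+u')/2.$$

The map $S=S(\Omega^2)$ is the Gaussian leapfrog map of Theorem 2, written in terms of the gradient $u=\Omega^2y$. We use the same coordinates for the maps $S_\Theta$ of (A.1).

Call a family $g=(g_i(z,y))_i$ *admissible* if $g_i$ is a fixed monomial in the entries of $p$ and the derivatives of $U_i$ of orders one to three. Only finitely many such families are used. Write

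$$\langle g\rangle_k=d^{-1}\sum_ig_i(z_{i,k},y_k).$$

Inside these brackets, subscripts on $U$ denote derivatives. Let $\bar z_i(t)$ be the exact flow from $z_{i,0}$ with $y$ frozen at $y_0$, and put $\rho_i=c_i+|z_{i,0}|$.

**Step 1: reduction to deterministic initial conditions.** Suppose first that $\ell\omega_1<2$. Expanding the kinetic energy about $p_{k+1/2}$ gives the exact identity

$$\Delta_{k+1}-\Delta_k=\frac{h^2}8\big(|\nabla\mathcal U_d(q_{k+1})|^2-|\nabla\mathcal U_d(q_k)|^2\big)+\mathcal E_k,\tag{A.5}$$

where $\mathcal E_k$ is the error of the trapezoidal rule:

$$\mathcal E_k=\mathcal U_d(q_{k+1})-\mathcal U_d(q_k)-\tfrac12\big(\nabla\mathcal U_d(q_k)+\nabla\mathcal U_d(q_{k+1})\big)\cdot(q_{k+1}-q_k).$$

For a quadratic potential, $\mathcal E_k=0$. With $u(w)$ denoting the first component of $w$, define

$$\alpha(w)=\mathrm E_\Theta\Big[1\wedge\exp\Big\{-\frac{\ell^2}8\big(|u(S_\Theta w)|^2-|u(w)|^2\big)\Big\}\Big].$$

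The proof of Theorem 2 then shows that $\alpha$ has mean $A(\ell)$ under $N(0,\Omega^2)\otimes N(0,I)$.

We shall prove that, in probability,

$$\frac1N\sum_L\big(1\wedge e^{-\Delta_L}\big)-\alpha(w_0)\to0,\qquad\max_L|z_{1,L}-\bar z_1(T)|\to0.\tag{A.6}$$

Together with Lemma B.3, this gives $a(d,\ell)\to A(\ell)$ and, for every $c>0$,

$$\mathrm E\big[|X_1'-X_1|^2\wedge c\big]=A(\ell)\,\mathrm E\big[|\bar X_1(T)-X_1|^2\wedge c\big]+o(1).$$

Both $X_1'$ and $\bar X_1(T)$ have the law of $X_1$. Uniform integrability therefore yields (3).

By (H2), (H3) and Lemmas B.2 and B.3, we may discard an event of arbitrarily small probability so that two properties hold. First, $y_0$, $w_0$, $z_{1,0}$, the required empirical moments of $\rho_i$ and the conditional means in Lemma B.2 are bounded. Second, $M_0-\Omega^2$ and the errors in Lemma B.2 are bounded by a deterministic sequence tending to zero.

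By passing to subsequences, it now suffices to prove (A.6) along deterministic initial conditions with these properties, for which $y_0$ and $w_0$ converge and

$$\sup_{t\le T+1}\Big|d^{-1}\sum_ig_i(\bar z_i(t),y_0)-g^*\Big|\to0.\tag{A.7}$$

Here each $g^*$ is a constant, equal to zero when $g$ is odd in $p$.

**Step 2: the hyperparameter barely moves.** Fix a large $K$. Let $\tau$ be the first $k$ at which $|w_k|>K$ or $|y_k-y_0|>1$, capped at the largest value of $L$. Thus $\tau=O(1/\varepsilon)$. All estimates below are uniform up to time $\tau$, and constants may depend on $K$.

Put $\eta_k=\max_{j\le k}|y_j-y_0|$. Up to time $\tau$, $y_k$ stays in a compact set. By (H1) and the discrete Gronwall inequality,

$$|z_{i,k}|\le C\rho_i,\qquad|z_{i,k}-\bar z_i(kh)|\le C\rho_i^C(\eta_k+h).\tag{A.8}$$

With (A.7), this gives

$$\langle g\rangle_k=g^*+O(\eta_k)+o(1).\tag{A.9}$$

In particular, both $M_k-\Omega^2$ and $\beta_k:=\langle U_{yx}p\rangle_k$ are $O(\eta_k)+o(1)$.

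For $k<\tau$, Taylor's formula gives

$$u_{k+1}-u_k=\ell(M_kv_{k+1/2}+\beta_k)+O(\varepsilon).$$

Thus $u_\tau$ is also bounded. Since $y_{k+1}-y_k=\varepsilon\ell v_{k+1/2}$, we obtain

$$y_{k+1}-y_k=\varepsilon\,\Omega^{-2}(u_{k+1}-u_k)+\varepsilon\big(O(\eta_k)+o(1)\big).$$

The first term telescopes, so $\eta_k\le C\varepsilon\sum_{j<k}\eta_j+o(1)$. Gronwall's inequality gives $\eta_\tau=o(1)$. Consequently,

$$\langle g\rangle_k=g^*+o(1),\qquad w_{k+1}=Sw_k+o(1).\tag{A.10}$$

This step has not used $\ell\omega_1<2$.

**Step 3: the actions are conserved.** We expand one order further. By (H1), the remainders below are controlled by fourth derivatives and empirical moments of $\rho_i$. The terms coming from $U_0$ are either included in $M_k$ or absorbed in the remainders. Writing $v_+=v_{k+1/2}$ and taking all brackets at time $k$,

$$\begin{aligned}
u_{k+1}-u_k&=\ell(M_kv_++\beta_k)+\frac{\ell^2\varepsilon}2\Big(\langle U_{yxx}pp-U_{yx}U_x\rangle+2\langle U_{yyx}p\rangle v_++\langle U_{yyy}\rangle v_+v_+\Big)+O(\varepsilon^2),\\
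M_{k+1}-M_k&=\ell\varepsilon\Big(\langle U_{yyx}p\rangle+\langle U_{yyy}\rangle v_+\Big)+O(\varepsilon^2),\\
\beta_{k+1}-\beta_k&=\ell\varepsilon\Big(\langle U_{yxx}pp-U_{yx}U_x\rangle+\langle U_{yyx}p\rangle v_+\Big)+O(\varepsilon^2).
\end{aligned}$$

By (A.10), $\langle U_{yyx}p\rangle=o(1)$, and the other brackets are constant up to $o(1)$.

Set $\tilde w_k=(u_k,\,v_k+M_k^{-1}\beta_k)$, so that $\tilde w_k=w_k+o(1)$. Since $\beta_k=o(1)$, the increment of $M_k^{-1}\beta_k$ is $\varepsilon$ times a constant, up to $o(\varepsilon)$. The three expansions therefore give

$$\tilde w_{k+1}=S(M_k)\tilde w_k+\varepsilon P_{\rm e}(w_k)+o(\varepsilon),\qquad M_{k+1}=M_k+\varepsilon P_{\rm o}(w_k)+o(\varepsilon).\tag{A.11}$$

Here $P_{\rm e}$ is an even polynomial and $P_{\rm o}$ an odd one, and neither depends on $k$ or $d$.

The eigenvalues of $\Omega^2$ are distinct. For $M$ near $\Omega^2$, its eigenvalues $\lambda_j(M)$ and spectral projections $\Pi_j(M)$ are therefore smooth. The quadratic forms

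$$J_j(w;M)=\frac{1-\ell^2\lambda_j/4}{\lambda_j}\,|\Pi_ju|^2+|\Pi_jv|^2$$

are exactly invariant under $S(M)$. The gradient of $J_j$ in $w$ is odd in $w$, and its gradient in $M$ is even in $w$. By (A.11),

$$J_j(\tilde w_{k+1};M_{k+1})-J_j(\tilde w_k;M_k)=\varepsilon P_j(w_k)+o(\varepsilon)$$

for an odd polynomial $P_j$.

By (A.10) and Lemma B.4, the partial sums of these increments are uniformly $o(1)$. Hence

$$J_j(w_k;\Omega^2)=J_j(w_0;\Omega^2)+o(1),\qquad k\le\tau.\tag{A.12}$$

The form $\sum_jJ_j$ is positive definite. If $K$ was chosen large enough in terms of $\lim w_0$, neither stopping condition is met for large $d$. All the estimates thus hold along the entire trajectory, and (A.8) proves the second assertion in (A.6).

**Step 4: the energy error.** Taylor's formula for the trapezoidal rule gives

$$\mathcal E_k=-\frac{\ell^3\varepsilon}{12}\Big(\langle U_{xxx}ppp\rangle+3\langle U_{yxx}pp\rangle v_++3\langle U_{yyx}p\rangle v_+v_++\langle U_{yyy}\rangle v_+v_+v_+\Big)+O(\varepsilon^2).$$

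The first and third brackets are $o(1)$, because they are odd in $p$. The other terms form an odd polynomial in $w_k$, up to $o(1)$. Lemma B.4 gives $\sum_{k<L}\mathcal E_k=o(1)$.

Moreover,

$$h^2|\nabla\mathcal U_d(q_k)|^2=\ell^2|u_k|^2+\ell^2\langle|U_x|^2\rangle_k,$$

and the last bracket is constant up to $o(1)$. Summing (A.5), we find

$$\Delta_L=\frac{\ell^2}8\big(|u_L|^2-|u_0|^2\big)+o(1).$$

Apply Lemma B.4 once more, now over the $N$ possible values of $L$. It replaces a continuous function of $w_L$ by its average over the torus $\{S_\Theta w_L\}$. By (A.1), this torus is a joint level set of the $J_j(\cdot\,;\Omega^2)$, and the average depends continuously on their values. By (A.12), we may replace it by the average over $\{S_\Theta w_0\}$. This proves the first assertion in (A.6).

**Step 5: unstable step sizes.** Let $\ell\omega_1\ge2$. Step 2 shows that $w_k-S^kw_0\to0$ in probability for each fixed $k$. Also, $|S^kw|\to\infty$ for almost every $w$.

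Let $\mathcal T$ be the set of initial phase points for which $|w_0|<K$ and $|w_k|>K$ for all $n_0\le k\le n$. Given $\eta>0$, Lemma B.3 allows us to choose $K$ and then $n_0$ so that $\liminf_d\mathrm P(\mathcal T)\ge1-\eta$ for every $n>n_0$.

Two visits of an orbit to $\mathcal T$ are either fewer than $n_0$ or more than $n$ steps apart. Any $n$ consecutive times therefore contain at most $n_0$ visits. The proposal thus lies in $\mathcal T$ with probability at most $n_0\lceil N/n\rceil/N$.

By volume preservation, the density of an accepted proposal is bounded by the stationary density on phase space. The probability of accepting a proposal outside $\mathcal T$ is therefore at most $\mathrm P(\mathcal T^c)$. Hence

$$\limsup_da(d,\ell)\le\eta+n_0/n.$$

Letting $n\to\infty$ and then $\eta\to0$ gives $a(d,\ell)\to0$. Uniform integrability gives $\mathrm{SJD}(d,\ell)\to0$. □

## Appendix B. Lemmas

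### Energy Error of the Slow Components

The first lemma is the central limit theorem of [3], made uniform over the values of $L$.

**Lemma B.1.** *For the target (1), take any deterministic sequence $L=L(d)$ with $Lh\to T$. The first slow component converges in probability to its exact flow at time $T$, and its energy error tends to zero. The total energy error of the other slow components converges in law to $N(\kappa\ell^4/2,\kappa\ell^4)$.*

*Proof.* Since $U'$ is Lipschitz, the leapfrog iterates from $z$ are bounded by $C(1+|z|)$, and the $L$th iterate converges to $\varphi_Tz$. By (A.5), one step changes the energy of a component by

$$h^3\big(\tfrac14U'U''p-\tfrac1{12}U'''p^3\big)+O\big(h^4(1+|z|)^C\big).$$

The change in $h^2H_2$ has the opposite leading term and a remainder of the same order. The error $\delta$ after $L$ steps therefore satisfies

$$h^{-2}\delta\to H_2(z)-H_2(\varphi_Tz),\qquad h^{-2}|\delta|\le C(1+|z|)^C.$$

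It follows that $d\,\mathrm E[\delta^2]\to\kappa\ell^4$ and $d\,\mathrm E|\delta|^3\to0$.

Reversibility and volume preservation give $\mathrm E[\psi(-\delta)]=\mathrm E[\psi(\delta)e^{-\delta}]$ for every $\psi\ge0$. Consequently,

$$\mathrm E[\delta]=\mathrm E[\delta(1-e^{-\delta});\delta>0],\qquad\mathrm E[\delta^2]=\mathrm E[\delta^2(1+e^{-\delta});\delta>0].$$

Thus $|\mathrm E[\delta]-\frac12\mathrm E[\delta^2]|\le\mathrm E|\delta|^3$. Lyapunov's theorem concludes the proof when $\kappa>0$, and Chebyshev's inequality does so when $\kappa=0$. □

### The Hierarchical Model in Equilibrium

The remaining lemmas use the notation of the proof of Theorem 6.

**Lemma B.2.** *For an admissible family $g$, let $g_d^*(y)=d^{-1}\sum_i\mathrm E[g_i(z_{i,0},y)\mid Y=y]$. These functions are bounded on compact sets uniformly in $d$, and they vanish if $g$ is odd in $p$. Moreover, in probability,*

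$$\sup_{t\le T+1}\Big|d^{-1}\sum_ig_i(\bar z_i(t),Y)-g_d^*(Y)\Big|\to0.$$

*Proof.* The first assertions follow from (H1), (H2) and the symmetry of the momenta. By tightness, we may restrict $Y$ to a compact set. Given $Y$, the processes $\bar z_i$ are independent and stationary. At each $t$, the average therefore has conditional mean $g_d^*(Y)$ and conditional variance $O(1/d)$. As a function of $t$, it has Lipschitz constant at most $Cd^{-1}\sum_i\rho_i^C$, which is tight. Approximation on a finite grid proves the uniform convergence. □

**Lemma B.3.** *We have $w_0\Rightarrow N(0,\Omega^2)\otimes N(0,I)$, and $w_0$ is asymptotically independent of $(Y,z_{1,0})$.*

*Proof.* The momentum $v_0$ is an independent standard normal vector, so only $u_0$ needs attention. Let $\chi$ be a $C^1$ compactly supported function of $(y,z_1)$, and put $\psi_d(t)=\mathrm E[\chi e^{it\cdot u_0}]$. Integration by parts in $y$ gives

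$$\nabla\psi_d(t)=i\,\mathrm E[u_0\chi e^{it\cdot u_0}]=-\mathrm E[\chi e^{it\cdot u_0}M_0]\,t+O(\varepsilon).$$

By (H1) and (H2), $\chi M_0$ is bounded in $L^2$. Hence (H3) gives $\nabla\psi_d(t)=-\Omega^2t\,\psi_d(t)+o(1)$, locally uniformly in $t$. Integrating along rays,

$$\psi_d(t)=e^{-t\cdot\Omega^2t/2}\,\mathrm E[\chi]+o(1).$$

Since $(Y,z_{1,0})$ is tight, both assertions follow. □

### Averaging over the Fast Phases

**Lemma B.4.** *Let $\ell<2/\omega_1$ be nonresonant, let $g$ be continuous, and put $\bar g(w)=\mathrm E[g(S_\Theta w)]$. Suppose that a finite sequence $(w_k)$, depending on $d$, stays in a fixed bounded set and satisfies $w_{k+1}=Sw_k+o(1)$ uniformly. For every $\eta>0$ there is $C_\eta$ such that, for all large $d$ and every interval $I$ of indices,*

$$\Big|\sum_{k\in I}\big(g(w_k)-\bar g(w_k)\big)\Big|\le\eta|I|+C_\eta.$$

*If $g$ is odd, then $\bar g=0$.*

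*Proof.* The function $\bar g$ is continuous and invariant under $S$. By Weyl's theorem and equicontinuity, $n^{-1}\sum_{k<n}(g-\bar g)(S^kw)\to0$ uniformly on bounded sets. Choose $n$ so that its modulus is at most $\eta/2$.

For this fixed $n$, we have $w_{k+j}=S^jw_k+o(1)$ uniformly in $k$ and $j<n$. For large $d$, each block of $n$ consecutive indices therefore contributes at most $\eta n$. An incomplete block contributes a bounded amount. The last assertion follows because adding $\pi$ to every phase changes $S_\Theta$ into $-S_\Theta$. □
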